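\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Strongly Asynchronous Massive Access at Positive Throughput: Capacity of Group and Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In strongly asynchronous massive access, each user sends one of $e^{nR}$ messages at a random time in a window of $e^{n\alpha}$ blocks of $n$ channel uses, and the receiver must recover the time and the message of every user. We study the case of $\lambda e^{n\alpha}$ users, where the throughput stays positive. Codewords of length $o(n^2)$ support no load $\lambda>0$, either on a memoryless channel with finite output alphabet or on the Gaussian channel with energy $nP$ per codeword. For codewords of length $dn^2$ we determine the capacity region, at all rates $R\ge0$ and with or without slots, for the Gaussian channel and for group channels. A group channel adds the inputs in a finite abelian group and passes the sum through a channel that has distinct rows and attains its capacity $C$ at the uniform input. For group channels the supremum of the achievable loads is given by an explicit formula, and feedback does not increase it. If the receiver waits for the whole window, this supremum equals the Shannon limit $C/(R+\alpha)$ exactly when $d\ge(R+\alpha)^2/(2C)$. We also find the supremum for group channels under any decoding delay between $(n+1)dn^2$ and a quarter of the window.
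\end{abstract}

\section{Introduction}
\label{sec:intro}
A device in a large sensor network wakes up at an unpredictable time, sends a short packet and falls silent. The access point has to work out who spoke, when, and what was said. Shahi, Tuninetti and Devroye~\cite{std} modeled this task by the Strongly Asynchronous Slotted Massive Access Channel (SAS-MAC). Each of $e^{n\nu}$ users picks one of $e^{n\alpha}$ blocks of length $n$ and sends one of $e^{nR}$ messages in it. The error criterion is global: one wrong user is a failure. Their coding theorems assume $\nu<\alpha/2$, so that users do not collide. They rule out $\nu>\alpha$ and leave the range in between open.

Whenever $\nu<\alpha$, all but an exponentially small fraction of the blocks are empty, and the information delivered per channel use tends to zero. A positive throughput is possible only on the line $\nu=\alpha$, which is the subject of this paper. We take $K=\lambda e^{n\alpha}$ users and call $\lambda$ the {\it load}.

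The difficulty is that so long a window contains every burst of traffic whose probability is well above $e^{-n\alpha}$, and no burst may be lost. One-block codewords do not survive these bursts. We therefore keep the packet size, the window and the error criterion of~\cite{std}, and let the codeword length $N$ be a free parameter. The relevant scale turns out to be $N=dn^2$, of the order of $\log^2K$. The goal is to characterize the achievable tuples $(R,\alpha,\lambda,d)$.

\subsection{Past work}
Strong asynchronism for one user was studied in~\cite{tcw}. In~\cite{ctt} the window is exponential in the packet size and not in the codeword length, as it is here. The closest work to ours is~\cite{std}, which gives inner and outer bounds for many users at vanishing throughput.

In the many-access channel of~\cite{ccg} and the random access model of~\cite{polyanskiy}, the users are synchronous and share one block. Asynchronous unsourced access is considered in~\cite{wrap,karami}. These works do not ask for the joint recovery of an exponentially long stream of arrivals. The problem of treating random arrivals, noise and interference together was raised in~\cite{gallager85}, and a queueing analysis of coded multiple access appears in~\cite{tg}.

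Our receiver has to match users to transmissions. Related matching problems, with separate observations for separate objects, are the massive identification problem of~\cite[Sec.~II]{std} and bee identification~\cite{bee}. Wang and Hu~\cite{wanghu} showed that exact multi-view matching can be blocked by a rare subpopulation of atypical objects. Our converse uses the same principle, applied to the users who arrive in rare bursts. They also restrict maximum likelihood decoding to typical candidates, as we do. Testing the information density of subsets is a standard device in support recovery~\cite{scarlett}. The additional difficulty here is that a wrong hypothesis may reuse the true codewords at other times, so that it is not independent of the output.

\subsection{Contribution}
The group and Gaussian channels are defined in Section~\ref{subsec:channels}. Unless a delay is mentioned, the receiver sees the whole window.
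\begin{itemize}
\item For both channels we determine the capacity region for $N=dn^2$ and all $R\ge0$. The codes use neither feedback nor a common clock, and the region is the same with and without slots.

\item For a group channel of capacity $C$, the supremum of the achievable loads is
\begin{align}
\lambda^*=\inf_{0<x<\alpha}\ \frac{x/d}{\exp\!\big(\frac{x(R+\alpha-x)}{dC}\big)-1}.
\label{eq:lambdastar}
\end{align}
Giving the users feedback and the unlabeled list of all arrival times does not raise it.

\item This supremum equals the Shannon limit $C/(R+\alpha)$ if and only if $d\ge(R+\alpha)^2/(2C)$. With $K$ users and $M$ messages, the critical codeword length of a group channel is thus
\[
N\sim\frac{(\log KM)^2}{2C}.
\]

\item For the Gaussian channel and all sufficiently large finite $d$, the region reduces to the sum-capacity bound and one explicit bound on the energy per user.

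\item For group channels we find the supremum of the loads under any decoding delay between $(n+1)N$ and a quarter of the window. It does not depend on the delay, and it is below the Shannon limit for every $d$.

\item Codewords of length $o(n^2)$ support no positive load on the Gaussian channel or on any memoryless channel with finite output alphabet.
\end{itemize}

\subsection{Paper organization}
Section~\ref{sec:ident} proves a decoding theorem for a fixed arrival pattern. Section~\ref{sec:formulation} defines the access problem, and Section~\ref{sec:results} contains the capacity results. Section~\ref{sec:conclusion} concludes. Some proofs are deferred to the Appendix.

\subsection{Notation}
Logarithms are natural, $[K]:=\{1,\dots,K\}$, $x^+:=\max(x,0)$, and $*$ is convolution. We write $|\cdot|$ for cardinality or Lebesgue measure. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. The estimates $O(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ depend only on the channel and on fixed parameters. In particular, they are uniform over configurations and sets of users. We take $n$ large throughout.

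\section{Massive Identification of Overlapping Codewords}
\label{sec:ident}

\subsection{Notation}
Fix $R\ge0$ and $\alpha,\lambda,d>0$, and put
\begin{align}
A:=\lceil e^{n\alpha}\rceil,\qquad K:=\lceil\lambda A\rceil,\qquad M:=\lceil e^{nR}\rceil,\qquad N:=\lfloor dn^2\rfloor .
\label{eq:params}
\end{align}
The set $\cT$ of start times consists of the multiples of $g$ in $[0,nA)$, where $g=n$ in the slotted model and $g=1$ in the unslotted model. All results hold for both.

Each user has $M$ codewords of length $N$. The {\it triple} $(i,t,m)\in[K]\times\cT\times[M]$ stands for user $i$ sending its $m$-th codeword in the channel uses $t+1,\dots,t+N$, which the triple is said to {\it cover}. The vector $x_{i,t,m}$ is this codeword, so placed and padded with zeros to length $nA+N$.

A {\it configuration} $h$ is a set of triples $(i,t_i,m_i)$, one for each user. We write $x_i^h:=x_{i,t_i,m_i}$ and $x^h:=\sum_ix_i^h$, and we let $\cD_h(S)$ be the set of uses covered by the users in $S$. The same notation applies to any set of triples with distinct users.

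The {\it frame} of a start time $t$ is $\lfloor t/N\rfloor$. Two triples overlap only if their frames differ by at most one, and each use is covered from at most two frames.

\subsection{Problem Formulation}
\label{subsec:channels}
The channel is memoryless, and under $h$ the output $Y_\tau$ has law $Q(\cdot|x^h_\tau)$ for $\tau\in[nA+N]$. We consider two cases.
\begin{itemize}
\item {\it Group channel.} The inputs lie in a finite abelian group and the output alphabet is finite. The laws $Q(\cdot|x)$ are distinct, and the uniform input attains the capacity $C>0$ of $Q$. We write $\bar Q$ for the resulting output law. Binary XOR followed by a binary symmetric or erasure channel is an example.
\item {\it Gaussian channel.} The inputs are real and $Y_\tau=x^h_\tau+Z_\tau$, with $Z_\tau$ standard normal.
\end{itemize}

In this section all symbols of all codewords are independent. For the group channel they are uniform. For the Gaussian channel the $u$-th symbol is $\mathcal N(0,\pi_u)$, where $\sum_u\pi_u=nP$ and $\pi_u:=0$ for $u\notin[N]$. The information that the output carries about the codewords of $S$, given the others, is
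\begin{align}
I_h(S):=\begin{cases}
C\,|\cD_h(S)| & \text{(group)},\\
\sum_\tau\frac12\log\big(1+\sum_{i\in S}\pi_{\tau-t_i}\big) & \text{(Gaussian)}.
\end{cases}
\end{align}
It is increasing in $S$, and additive over sets that cover disjoint uses. The receiver knows the codebooks and must find $h$.

\subsection{Condition for Identifiability}
Suppose the receiver is told the triples of all users outside $S$, and the unlabeled start times of $S$. About $(|S|M)^{|S|}$ possibilities remain. The next theorem shows that it suffices for $I_h(S)$ to exceed the logarithm of this number by a margin, provided the load is locally bounded and, on the Gaussian channel, each user has enough energy.

Fix $B,\epsilon>0$. Call $h$ {\it admissible} if no frame contains more than $Bn$ of its start times and
\begin{align}
I_h(S)\ge|S|\big(\log|S|+\log M+2\epsilon n\big)\quad\text{for all nonempty }S\subseteq[K].
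\label{eq:cut}
\end{align}

\begin{theorem}
\label{thm:ident}
Consider a group channel, or a Gaussian channel with $\max_u\pi_u\le B/n$ and $\sqrt{P/2}>\sqrt{R+\alpha}+\sqrt\alpha$. There is a decoder whose probability of error, averaged over the codebooks, tends to zero uniformly over admissible configurations.
\end{theorem}

The next two subsections contain the proof.

\subsection{The decoder}
Define
\begin{align}
\imath_h(S):=\sum_{\tau\in\cD_h(S)}\log\frac{Q(y_\tau|x^h_\tau)}{\E_S\,Q(y_\tau|x^h_\tau)},\qquad
\gamma_k:=k(\log k+\log M+\epsilon n),
\end{align}
where $\E_S$ averages over the codewords that $h$ assigns to $S$, with $y$ and all other codewords fixed. Different uses involve different symbols of these codewords, so
\begin{align}
\E_S\,e^{\imath_h(S)}=1 .
\label{eq:meanone}
\end{align}
Call $S$ {\it clustered} in $h$ if its start times occupy at most $|S|n^{-1/6}$ frames. For the group channel, $h$ {\it passes} if
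\begin{itemize}
\item[(T1)] $\imath_h(S)\ge\gamma_{|S|}$ for every nonempty $S$ that is clustered in $h$.
\end{itemize}

For the Gaussian channel there are three more tests. Choose $\delta>0$ so small that
\[
b_1:=\sqrt{2P(\alpha+\delta)},\qquad b_2:=\sqrt{2P(R+\alpha+\delta)}
\]
satisfy $b_1+b_2<P$. Put $z^h:=y-x^h$, and call user $i$ {\it exposed} in $h$ if $\ip{x_{i,t,m}}{z^h}\ge nb_2$ for some $(t,m)$. Then $h$ passes if it satisfies (T1) and
\begin{itemize}
\item[(T2)] $\ip{x_i^h}{z^h}\ge-nb_1$ for all $i$;
\item[(T3)] $\ip{x_{i,t,m}-x_i^h}{z^h}\le n(b_1+b_2)$ for all $(i,t,m)$;
\item[(T4)] in each frame, at most $\log n$ start times of $h$ belong to users exposed in $h$.
\end{itemize}

The decoder outputs a most likely configuration among those that are admissible and pass. The following lemmas are proved in Appendices~\ref{app:pass} and~\ref{app:pair}.

\begin{lemma}
\label{lem:pass}
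If an admissible $h$ is sent, it passes w.h.p. In the Gaussian case, w.h.p.\ the vectors $x,x'$ of any two distinct triples satisfy
\begin{align}
\big|\|x\|^2-nP\big|\le n^{2/3},\qquad|\ip{x}{x'}|\le n^{2/3}.
\label{eq:coherence}
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:pair}
There are constants $\beta,\beta'>0$ such that the following hold when $h$ is sent.
\begin{itemize}
\item[(a)] On a group channel, let $h,h'$ be sets of triples, each with distinct users. If every use in a set $V$ is covered by a triple of $h\triangle h'$, then
\[
\E\prod_{\tau\in V}\sqrt{\frac{Q(Y_\tau|x^{h'}_\tau)}{Q(Y_\tau|x^h_\tau)}}\le e^{-\beta|V|}.
\]
\item[(b)] On either channel, if $h,h'$ are admissible and differ in $L$ users, then $h'$ is at least as likely as $h$ with probability at most $e^{-\beta'nL}$.
\end{itemize}
\end{lemma}

\subsection{Upper bound on the probability of identification error}
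Let $h$ be sent. Outside the exceptional events of Lemma~\ref{lem:pass}, an error requires an admissible $h'\ne h$ that passes and is at least as likely as $h$. Let $U$ be the set of users on which they differ, and $L:=|U|$. Each $i\in U$ has two {\it ends}, its start times $t_i$ in $h$ and $t_i'$ in $h'$. Let $\cF$ be the set of frames that contain an end.

{\bf Step 1: the errors occupy few frames.} We show that we may assume
\begin{align}
|\cF|\le Ln^{-1/5}.
\label{eq:conc}
\end{align}
On a group channel, if \eqref{eq:conc} fails then $h\triangle h'$ covers at least $N|\cF|/2=\Omega(n^{9/5}L)$ uses. There are only $e^{O(n)L}$ configurations that differ from $h$ in $L$ users. By Lemma~\ref{lem:pair}(a), Markov's inequality and a sum over $L\ge1$, w.h.p.\ no such $h'$ is as likely as $h$.

On the Gaussian channel, \eqref{eq:conc} follows from the tests. Call a frame {\it busy} if it and its two neighbors together contain at least $n^{1/4}$ ends. There are at most $6Ln^{-1/4}$ busy frames. We have $z^{h'}-z^h=\sum_{j\in U}(x_j^h-x_j^{h'})$, so \eqref{eq:coherence} gives, for $i\in U$,
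\begin{align}
\ip{x_i^h}{z^{h'}-z^h}&=nP+O(n^{11/12})&&\text{if the frame of $t_i$ is not busy},\label{eq:e1}\\
\ip{x_i^{h'}}{z^h-z^{h'}}&=nP+O(n^{11/12})&&\text{if the frame of $t_i'$ is not busy}.\label{eq:e2}
\end{align}
The two left sides add up to $\ip{x_i^h-x_i^{h'}}{z^{h'}}+\ip{x_i^{h'}-x_i^h}{z^h}$, which is at most $2n(b_1+b_2)$ by (T3). Since $b_1+b_2<P$, every $i\in U$ has an end in a busy frame.

If the frame of $t_i$ is not busy, then \eqref{eq:e1} and (T2) for $h$ show that $i$ is exposed in $h'$, and $t_i'$ lies in a busy frame. The same holds with $h$ and $h'$ exchanged. By (T4), the number of ends outside busy frames is at most $2\log n$ times the number of busy frames. Hence $|\cF|\le6(1+2\log n)Ln^{-1/4}$, which implies \eqref{eq:conc}.

{\bf Step 2: errors that are mostly small shifts.} Let $r:=\lceil\log n\rceil$. Call $i\in U$ a {\it slip} if its message is unchanged and the frames of its two ends differ by at most $2r+2$. Otherwise call it a {\it jump}.

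For given $L$, the number of ways to choose $\cF$, to give each user that starts in $\cF$ under $h$ one of five labels, and to choose the new times of the slips is at most
\begin{align}
e^{O(n)Ln^{-1/5}}\cdot5^{BnLn^{-1/5}}\cdot\big((4r+5)N\big)^L=e^{O(n^{4/5})L}.
\label{eq:skeleton}
\end{align}
Put $\kappa:=\beta'/(2(R+\alpha))$. The configurations that satisfy \eqref{eq:conc} and have at most $\kappa L$ jumps number at most $e^{o(n)L}(|\cT|M)^{\kappa L}=e^{(\beta'/2+o(1))nL}$. By Lemma~\ref{lem:pair}(b), w.h.p.\ none of them is as likely as $h$.

{\bf Step 3: errors with many jumps.} Now let $h'$ satisfy \eqref{eq:conc} and have more than $\kappa L$ jumps. A jump may keep its message, so its codeword need not be independent of the output. We select a set of jumps whose codewords are independent of the part of the output on which they are tested.

Mark each integer independently with probability $r^{-2}$. The {\it core} consists of the frames within distance $r$ of a mark, and the {\it zone} of those within distance $r+1$. Let $S^+$ be the set of jumps whose new frame is in the zone. Let $S\subseteq S^+$ be the set of jumps whose new frame is in the core, and which either change their message or have their true frame outside the zone.

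A given frame lies in the core with probability $2/r+O(r^{-2})$, and the same estimate holds for the zone. For a jump that keeps its message, the two ends depend on disjoint sets of marks. Thus each jump lies in $S$ with probability $2/r+O(r^{-2})$, and in $S^+\setminus S$ with probability $O(r^{-2})$. The mean of $|S|-\sqrt r\,|S^+\setminus S|$ is therefore at least $\kappa L/r$. Fix marks for which
\begin{align}
k:=|S|\ge\kappa L/r,\qquad|S^+\setminus S|\le k/\sqrt r .
\label{eq:select}
\end{align}

By \eqref{eq:conc} and \eqref{eq:select}, $S$ is clustered in $h'$. Let $\tilde h$ be $h'$ with the jumps outside $S^+$ deleted. Every triple that covers a use of $\cD_{h'}(S)$ starts in the zone. This has two consequences:
\begin{itemize}
\item[(i)] $\imath_{\tilde h}(S)=\imath_{h'}(S)$, which is at least $\gamma_k$ because $h'$ passes;
\item[(ii)] none of the codewords that $\tilde h$ assigns to $S$ is transmitted under $h$ in any use of $\cD_{\tilde h}(S)$.
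\end{itemize}
For a fixed pair $(\tilde h,S)$ with property (ii), these codewords are independent of the other codewords and the outputs on $\cD_{\tilde h}(S)$, taken jointly. So \eqref{eq:meanone} and Markov's inequality give $\PP[\imath_{\tilde h}(S)\ge\gamma_k]\le e^{-\gamma_k}$.

It remains to count the pairs $(\tilde h,S)$ with $|S|=k$ that can arise. Use \eqref{eq:skeleton} with the labels unchanged, slip, deleted, $S$, and $S^+\setminus S$. Summed over $L\le rk/\kappa$, this gives $e^{o(n)k}$ choices. The new triples of $S^+\setminus S$ have $e^{O(n)k/\sqrt r}=e^{o(n)k}$ choices. Those of $S$ start in $\cF$, so they have at most $(LNM)^k\le(kM)^ke^{o(n)k}$ choices. The probability of an error of this kind is therefore at most
\[
\sum_{k\ge1}(kM)^ke^{o(n)k}e^{-\gamma_k}=\sum_{k\ge1}e^{-(\epsilon-o(1))nk}\longrightarrow0 .
\]
This proves Theorem~\ref{thm:ident}.\hfill$\square$

\section{The access problem at positive load}
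\label{sec:formulation}

\subsection{Special Notation}
We now measure time in units of $n^2$ channel uses, so that a codeword lasts about $d$ units. A {\it pattern} is a nonnegative step function $\sigma$ on $\mathbb R$ with finitely many steps and bounded support. It describes users arriving at the rate of $\sigma(t)$ per block. Define
\begin{align}
\phi_\lambda(x)&:=\sup_{\vartheta\ge0}\big[\vartheta x-\lambda(e^\vartheta-1)\big]
=\begin{cases}x\log\frac x\lambda-x+\lambda,&x\ge\lambda,\\0,&0\le x\le\lambda,\end{cases}
\label{eq:phi}\\
\cE(\sigma)&:=\int\phi_\lambda(\sigma(t))\,dt,\qquad\|\sigma\|:=\int\sigma(t)\,dt .
\end{align}
Thus $\cE(\sigma)$ is the exponent of the probability that the traffic at a given location is at least $\sigma$. For $x\ge0$ let
\begin{align}
c(x):=C\,\one\{x>0\}\quad\text{(group)},\qquad c(x):=\tfrac12\log(1+Px)\quad\text{(Gaussian)}.
\end{align}
In both cases $c$ is concave and nondecreasing, with $c(0)=0$. A {\it profile} is a probability measure $p$ on $[0,d]$, and
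\begin{align}
J_p(\sigma):=\int c\big((\sigma*p)(t)\big)\,dt .
\end{align}
On the Gaussian channel, $p$ describes how a user spreads its energy over time. On a group channel the uniform profile maximizes $J_p(\sigma)$ for every $\sigma$, and gives
\begin{align}
J(\sigma):=C\,\big|\supp\sigma+[0,d]\big| .
\label{eq:Jgroup}
\end{align}

\subsection{Problem Formulation}
A code with the parameters \eqref{eq:params} consists of:
\begin{itemize}
\item A codebook of $M$ words of length $N$ for each of the $K$ users. The codeword does not depend on the start time. On the Gaussian channel every codeword has squared norm at most $nP$, for a fixed $P>0$.
\item A decoder that maps the output to a set of triples $\hat h$.
\end{itemize}
Each user draws a start time and a message uniformly from $\cT\times[M]$, independently of the others. The global probability of error is $P_e^{(n)}:=\PP[\hat h\ne h]$. The tuple $(R,\alpha,\lambda,d)$ is {\it achievable} if some sequence of codes has $P_e^{(n)}\to0$. The capacity region is the closure of the set of achievable tuples.

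Each user conveys $n(R+\alpha)+o(n)$ nats through its message and its start time. The throughput is therefore $\lambda(R+\alpha)$ nats per channel use, of which $\lambda R$ is payload. We call the bound $\lambda(R+\alpha)\le c(\lambda)$ the Shannon limit.

\section{Main results}
\label{sec:results}
Let $\cR$ be the set of tuples $(R,\alpha,\lambda,d)$ for which some profile $p$ satisfies
\begin{align}
J_p(\sigma)\ge\big(R+\alpha-\cE(\sigma)\big)\|\sigma\|\quad\text{for every pattern $\sigma$ with }\cE(\sigma)<\alpha,
\label{eq:traffic}
\end{align}
and for which, in the Gaussian case only,
\begin{align}
\sqrt{P/2}\ge\sqrt{R+\alpha}+\sqrt\alpha .
\label{eq:energy}
\end{align}
Theorems~\ref{thm:ach} and~\ref{thm:conv} show that {\it the capacity region of a group or Gaussian channel is the closure of $\cR$}. Theorems~\ref{thm:group} and~\ref{thm:gauss} evaluate it. Theorem~\ref{thm:delay} treats decoding delay, and Theorem~\ref{thm:short} treats shorter codewords.

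Condition \eqref{eq:traffic} has a simple reading. A burst $\sigma$ occurs about $e^{n(\alpha-\cE(\sigma))}$ times. Once everyone else has been decoded, the users in these bursts need only be told apart from each other. An identity then costs $n(\alpha-\cE(\sigma))$ nats, so rarer bursts have cheaper identities.

\subsection{Achievability}
\begin{theorem}
\label{thm:ach}
On a group or Gaussian channel, if $(R,\alpha_0,\lambda,d)\in\cR$, then $(R,\alpha,\lambda,d)$ is achievable for every $0<\alpha<\alpha_0$.
\end{theorem}

\begin{proof}
Put $\epsilon:=(\alpha_0-\alpha)/6$. Let $\ell$ be a large fixed integer, and set
\[
\theta:=1-1/\ell,\qquad\rho:=1-2/\ell,\qquad\alpha_1:=\rho\alpha_0,\qquad\eta:=d/\ell^2 .
\]
Let $p$ satisfy \eqref{eq:traffic} for $\alpha_0$, and let $p'$ be its image under $t\mapsto\rho t$. For $\tilde\sigma(t):=\sigma(\rho t)$ we have $J_{p'}(\sigma)=\rho J_p(\tilde\sigma)$, $\|\sigma\|=\rho\|\tilde\sigma\|$ and $\cE(\sigma)=\rho\,\cE(\tilde\sigma)$. Since $\rho<1$, it follows that
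\begin{align}
J_{p'}(\sigma)\ge\big(R+\alpha_1-\cE(\sigma)\big)\|\sigma\|\quad\text{whenever }\cE(\sigma)<\alpha_1 .
\label{eq:contract}
\end{align}

\paragraph*{Codebook generation}
Let $\omega$ be the uniform density on $[0,\ell\eta]$ and $q:=p'*\omega$. Then $q$ is a density on $[0,\theta d]$, bounded by $\ell/d$. Use the random codebooks of Section~\ref{sec:ident}. In the Gaussian case take
\[
\pi_u:=n\theta P\int_{(u-1)/n^2}^{u/n^2}q(t)\,dt .
\]
For large $\ell$ and $B$, the hypotheses of Theorem~\ref{thm:ident} hold with $\theta P$ in place of $P$. By \eqref{eq:coherence}, w.h.p.\ all codewords meet the energy constraint. It therefore suffices to show that the random configuration is admissible w.h.p.; a good deterministic code then exists.

\paragraph*{Probability of error analysis}
Divide scaled time into {\it cells} $[j\eta,(j+1)\eta)$. For a set $S$ of users, let $\sigma_S$ be the pattern whose value on a cell is the number of start times of $S$ in it, divided by $n\eta$. Then $\|\sigma_S\|=|S|/n$.

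{\bf From patterns to information.}
Let $f_S(t):=\frac1n\sum_{i\in S}q(t-t_i/n^2)$. Then $I_h(S)\ge\theta n^2\int c(f_S)$. For a group channel this holds because $f_S$ vanishes outside the covered uses. For the Gaussian channel it follows from Jensen's inequality within each use and from $c(\theta x)\ge\theta c(x)$.

If $t_i/n^2$ lies in cell $j$, then $\omega(\cdot-t_i/n^2)$ equals $1/(\ell\eta)$ on the cells $j+1,\dots,j+\ell-1$. Hence $f_S(t)\ge\frac1\ell\sum_{j=1}^{\ell-1}(\sigma_S*p')(t-j\eta)$. Concavity of $c$ and \eqref{eq:contract} give
\begin{align}
I_h(S)\ge\theta^2n^2J_{p'}(\sigma_S)\ge\theta^2n|S|\big(R+\alpha_1-\cE(\sigma_S)\big)\quad\text{if }\cE(\sigma_S)<\alpha_1 .
\label{eq:local}
\end{align}

{\bf Counting bursts.}
Group the cells into {\it segments} $[jd,(j+1)d)$. A {\it stretch} is a union of $\ell-1$ consecutive segments that meets the window. For a stretch $V$, let $X_V:=\cE(\sigma_S)$, where $S$ is the set of all users that start in $V$.

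The cell counts are multinomial, with means at most $\lambda\eta n+O(1)$. By Chernoff's bound there is a constant $B_1$ such that w.h.p.\ all of them are at most $B_1n$. This gives the bound $Bn$ per frame, for a suitable $B$. For fixed bounded $\vartheta_j\ge0$, the counts $k_j$ in a stretch satisfy
\[
\E\,e^{\sum_j\vartheta_jk_j}\le\exp\Big(\lambda\eta n\sum_j(e^{\vartheta_j}-1)+O(1)\Big).
\]
Using the maximizers in \eqref{eq:phi}, we see that a count vector with entries at most $B_1n$ and with $X_V=x$ has probability at most $e^{-nx+O(1)}$. There are polynomially many such vectors, and $e^{n\alpha+o(n)}$ stretches. By Markov's inequality, w.h.p.
\begin{align}
\sum_Ve^{nX_V}\le e^{n(\alpha+\epsilon)} .
\label{eq:bursts}
\end{align}

{\bf Verifying \eqref{eq:cut}.}
Let $|S|=e^{ns}$, so that $0\le s\le\alpha+1$. Some residue class of segments modulo $\ell$ contains at most $|S|/\ell$ of these users; discard them. The rest split into groups that lie in different stretches and cover disjoint uses.

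By \eqref{eq:bursts}, at most $|S|e^{-n\epsilon}$ stretches have $X_V>\alpha-s+2\epsilon$. Each holds $O(n)$ users, so discarding their groups removes $o(|S|)$ users. As $\phi_\lambda$ is nondecreasing, every remaining group $S'$ has $\cE(\sigma_{S'})\le\alpha-s+2\epsilon<\alpha_1$. Summing \eqref{eq:local} over these groups gives
\[
I_h(S)\ge(\theta^3-o(1))\,n|S|\,(R+s+\alpha_1-\alpha-2\epsilon).
\]
As $\ell\to\infty$ we have $\theta\to1$ and $\alpha_1-\alpha-2\epsilon\to4\epsilon$. So for a sufficiently large fixed $\ell$, the right side is at least $n|S|(R+s+3\epsilon)$ for every $S$. This implies \eqref{eq:cut}.
\end{proof}

\subsection{Converse on the capacity region}
\begin{theorem}
\label{thm:conv}
On a group or Gaussian channel, every achievable tuple belongs to $\cR$.
\end{theorem}

\begin{proof}
Fix codes with $P_e^{(n)}\to0$. For a group channel let $p$ be uniform. For the Gaussian channel, let $\bar\pi_u$ be the mean square of the $u$-th symbol over all $KM$ codewords, with $\bar\pi_u:=0$ for $u\notin[N]$. The density $\frac nP\bar\pi_{\lceil n^2t\rceil}$ has mass at most one, so it is dominated by a profile $p_n$. Pass to a subsequence along which $p_n$ converges weakly to a profile $p$.

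Fix a nonzero pattern $\sigma$ and a number $s$ with $0<s<\alpha-\cE(\sigma)$. To obtain \eqref{eq:traffic} it suffices to prove that $(R+s)\|\sigma\|\le J_p(\sigma)$.

{\bf Finding the bursts.}
Let $\sigma$ take the values $\sigma_j>0$ on disjoint intervals $V_j$. Shrink each $V_j$ to a union of $w_j=n|V_j|+O(1)$ whole blocks. Put $k_j:=\lfloor\sigma_jw_j\rfloor$ and $k:=\sum_jk_j=n\|\sigma\|+O(1)$. Place $e^{n\alpha-o(n)}$ translates of this family of intervals in the window, aligned with the blocks and more than $N$ uses apart. A translate is {\it loaded} if, for each $j$, at least $k_j$ users start in its $j$-th interval.

Suppose first that the number of users is Poisson with mean $(1-1/n)K$. Then the translates are loaded independently, each with probability at least $e^{-n\cE(\sigma)-o(n)}$ by Stirling's formula. This Poisson number is at most $K$ w.h.p., and adding users keeps a translate loaded. So in the actual system, w.h.p.\ at least $L_0:=\lceil e^{ns}\rceil$ translates are loaded. We condition on this event; the probability of error still tends to zero.

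{\bf A genie.}
Generate the start times for $K$ numbered {\it places}, and assign the users to the places by an independent uniform permutation. In each of the first $L_0$ loaded translates, select the $k_j$ lowest-numbered places in the $j$-th interval. Let $S$ be the set of the $L:=kL_0$ users at the selected places. Let $\Gamma$ consist of the times of all places, and the users and messages at the unselected places.

Let $\Theta$ record the translate and the message of each user in $S$. Given $\Gamma$, it is uniform on a set of size $L!\,M^L/(k!)^{L_0}\ge(L_0M/e)^L$. A correct decoder determines $\Theta$, so Fano's inequality gives
\begin{align}
(1-o(1))\,L_0n^2(R+s)\|\sigma\|\le I(\Theta;Y|\Gamma).
\label{eq:fano}
\end{align}
In a use that no selected place covers, $\Gamma$ determines the input. On a group channel each other use contributes at most $C$. The right side of \eqref{eq:fano} is then at most $L_0n^2J(\sigma)$, which completes the proof for group channels.

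{\bf The Gaussian information bound.}
Fix a use $\tau$ and condition on $\Gamma$. Let $\xi_a$ be the symbol sent from the selected place $a$, and let $f_a(i)$ be its mean when user $i$ occupies $a$. Users are drawn without replacement and messages are independent. So for $a\ne b$ and $i$ uniform on $S$,
\[
\cov(\xi_a,\xi_b)=-\frac{\cov(f_a(i),f_b(i))}{L-1}\le\frac{\E\xi_a^2+\E\xi_b^2}{2(L-1)} .
\]
At most $k=o(L)$ selected places cover $\tau$. Hence the conditional variance of the input is at most $(1+o(1))\sum_a\E\xi_a^2$.

The selection depends only on which interval each place falls in. Given that information, a selected place has a uniform start time in its interval and an independent uniform occupant. The Gaussian maximum entropy bound and Jensen's inequality now give
\begin{align}
I(\Theta;Y|\Gamma)\le(1+o(1))\,L_0\sum_\tau\frac12\log\Big(1+\sum_jk_j\,\E\,\bar\pi_{\tau-T_j}\Big),
\label{eq:gaussinfo}
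\end{align}
where $T_j$ is uniform on the multiples of $g$ in the $j$-th shrunken interval.

Write the sum as an integral over real time. Average the argument of the logarithm over a further shift that is uniform on $[0,g)$. By concavity this does not decrease the integral, and it makes $T_j$ uniform on its whole interval. Since $k_j/w_j\le\sigma_j$, the sum in \eqref{eq:gaussinfo} is at most $n^2J_{p_n}(\sigma)$.

Finally, $\sigma*p_n\to\sigma*p$ outside a countable set, and these functions are uniformly bounded with a common bounded support. So $J_{p_n}(\sigma)\to J_p(\sigma)$, and \eqref{eq:fano} yields \eqref{eq:traffic}.

{\bf The energy bound.}
Choose $v\in[0,1]$ and $\gamma$ with $(1-v)^2P/2<\gamma<\alpha$. Consider a modified system in which the signal of one uniformly chosen user is multiplied by $v$. Relative to the original system, the law of $(h,Y)$ has density $\frac1K\sum_iG_i$, where
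\[
G_i:=\exp\big(-(1-v)\ip{x_i^h}{Y-x^h}-\tfrac12(1-v)^2\|x_i^h\|^2\big).
\]
Let $\tilde G_i:=G_i\one\{G_i\le e^{n\gamma}\}$. Given $h$, and under the law tilted by $G_i$, the variable $\log G_i$ is normal with mean at most $n(1-v)^2P/2$ and variance $O(n)$. Hence $\E[\tilde G_i|h]=1-o(1)$ uniformly.

Given $h$, the variables $\tilde G_i$ and $\tilde G_j$ are independent unless the two users overlap, and their covariance is always at most $e^{n\gamma}$. The expected number of overlapping pairs, including $i=j$, is $O(nK)$. So the expected conditional variance of $\frac1K\sum_i\tilde G_i$ is $O(ne^{n\gamma}/K)\to0$. The density thus tends to one in $L^1$, and the decoder is reliable in the modified system as well.

Now reveal the chosen user and the triples of all the others. That user conveys one of $|\cT|M$ equally likely values with energy at most $v^2nP$, so the mutual information is at most $v^2nP/2$. By Fano's inequality, $R+\alpha\le v^2P/2$. If $\alpha>P/2$, the choice $v=0$ is a contradiction. Otherwise let $v\downarrow1-\sqrt{2\alpha/P}$ to obtain \eqref{eq:energy}.
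\end{proof}

\begin{remark}
\label{rem:general}
The argument for group channels extends in two ways. First, suppose that each user knows the current time, the unlabeled list of all start times and all past outputs, but is idle outside its own $N$ uses. In a use that no selected place covers, the inputs are functions of $\Gamma$ and the past outputs. The chain rule then gives the same bound on $I(\Theta;Y|\Gamma)$, so the converse is unchanged. Second, on an arbitrary memoryless multiple access channel with a fixed finite output alphabet $\mathcal Y$, each covered use contributes at most $\log|\mathcal Y|$. So \eqref{eq:traffic} is necessary there too, with $J$ as in \eqref{eq:Jgroup} and $C$ replaced by $\log|\mathcal Y|$.
\end{remark}

\subsection{Group channels and the critical codeword length}
For $x,b>0$ define
\begin{align}
\Lambda(x,b):=\frac{x/d}{e^{xb/(dC)}-1}.
\end{align}
This is the arrival rate at which the waiting time of an M/D/1 queue with service time $b/C$ has tail decay rate $x/d$~\cite{kingman}. The next lemma, proved in Appendix~\ref{app:queue}, is the usual large deviations computation for that queue.

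\begin{lemma}
\label{lem:queue}
If $\lambda\le\Lambda(x,b)$, then every pattern with $\cE(\sigma)\le x$ has $J(\sigma)\ge b\|\sigma\|$. If $\lambda>\Lambda(x,b)$, then some pattern has $\cE(\sigma)<x$ and $J(\sigma)<b\|\sigma\|$.
\end{lemma}

\begin{theorem}
\label{thm:group}
On a group channel, let $\lambda^*:=\inf_{0<x<\alpha}\Lambda(x,R+\alpha-x)$, as in \eqref{eq:lambdastar}. Every load $\lambda<\lambda^*$ is achievable. No load $\lambda>\lambda^*$ is achievable, even with the side information of Remark~\ref{rem:general}. Moreover $\lambda^*\le C/(R+\alpha)$, with equality if and only if
\begin{align}
d\ge\frac{(R+\alpha)^2}{2C}.
\label{eq:critical}
\end{align}
\end{theorem}

\begin{proof}
If $\lambda\le\lambda^*$, apply the first part of Lemma~\ref{lem:queue} with $b=R+\alpha-x$ and let $x\downarrow\cE(\sigma)$. This gives \eqref{eq:traffic}. If $\lambda>\lambda^*$, the second part gives a pattern that violates \eqref{eq:traffic}. So $\cR=\{\lambda\le\lambda^*\}$.

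The function $1/\Lambda$ extends continuously to $x,b\ge0$, with value $b/C$ at $x=0$. Hence $\lambda^*\le C/(R+\alpha)$, and $\lambda^*$ is continuous in $\alpha$. The claims on achievability follow from Theorems~\ref{thm:ach} and~\ref{thm:conv} and Remark~\ref{rem:general}.

Now put $b:=R+\alpha$ and $z:=xb/(dC)$. The inequality $\Lambda(x,b-x)\ge C/b$ is equivalent to
\[
z-\frac{dC}{b^2}\,z^2\le\log(1+z).
\]
If $dC/b^2\ge\frac12$, this holds for all $z>0$. Otherwise it fails for small $z>0$.
\end{proof}

\subsection{The Gaussian channel}
On the Gaussian channel, too, a finite $d$ removes the whole loss caused by bursts. The proof is in Appendix~\ref{app:gauss}.

\begin{theorem}
\label{thm:gauss}
For all $\lambda,P>0$ there is a finite $d_0$ with the following property. For $d\ge d_0$, the tuple $(R,\alpha,\lambda,d)$ belongs to the Gaussian region $\cR$ if and only if
\[
\lambda(R+\alpha)\le\tfrac12\log(1+\lambda P)\qquad\text{and}\qquad\sqrt{R+\alpha}+\sqrt\alpha\le\sqrt{P/2}.
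\]
\end{theorem}

\begin{remark}
The second inequality does not involve the load. It compares $\alpha$ with $(\sqrt{P/2}-\sqrt{R+\alpha})^2$, the high-rate error exponent of orthogonal signaling for a single user~\cite[Ch.~8]{gallager68}. So for large $d$, the least energy per user is asymptotic to $2(\sqrt{\log KM}+\sqrt{\log K})^2$ at all loads up to the point where the sum-capacity bound becomes active.
\end{remark}

\subsection{Decoding with a delay constraint}
The decoder of Theorem~\ref{thm:ident} uses the whole window. We say that a decoder has {\it delay} $W$ if, for every $t$, the triples that it declares with start time $t$ depend only on $Y_1,\dots,Y_{t+W}$.

\begin{theorem}
\label{thm:delay}
On a group channel, let the decoder have delay $W_n$, where $(n+1)N\le W_n\le nA/4$. Then the supremum of the achievable loads is
\begin{align}
\Lambda(\alpha,R+\alpha)=\frac{\alpha/d}{\exp\!\big(\frac{\alpha(R+\alpha)}{dC}\big)-1},
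\end{align}
which is strictly less than $C/(R+\alpha)$.
\end{theorem}

\begin{proof}
The last claim follows from $e^z-1>z$, and achievability is proved in Appendix~\ref{app:delay}. For the converse let $\lambda>\Lambda(\alpha,R+\alpha)$. Lemma~\ref{lem:queue} gives a pattern with $\cE(\sigma)<\alpha$ and $J(\sigma)<(R+\alpha)\|\sigma\|$.

As in the proof of Theorem~\ref{thm:conv}, w.h.p.\ some translate in the first quarter of the window is loaded. Select $k=n\|\sigma\|+O(1)$ places in the first such translate. Also, w.h.p.\ at least $K/3$ places lie in the second half of the window. Reveal the times of all places, and the users and messages at the unselected places of the first half.

The set of user--message pairs at the selected places is then uniform over at least $\binom{\lfloor K/3\rfloor}{k}M^k=e^{kn(R+\alpha-o(1))}$ values. A reliable decoder recovers it from the first half of the output, which carries at most $n^2J(\sigma)$ nats about it. This contradicts Fano's inequality.
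\end{proof}

\begin{example}
Consider the channel of~\cite[Example~1]{std}: the XOR of all inputs, followed by a binary symmetric channel with crossover probability $0.11$. Its capacity is about half a bit. By \eqref{eq:critical}, the critical codeword length is asymptotically about $0.69\,(\log_2KM)^2$. Take $R=\alpha$ and $d$ equal to its critical value. A receiver that waits for the whole window can approach the Shannon limit. Under the delays of Theorem~\ref{thm:delay}, only a fraction $1/(e-1)\approx0.58$ of that load can be approached.
\end{example}

\subsection{Converse on the codeword length}
\begin{theorem}
\label{thm:short}
Let $\alpha,\lambda>0$ and $R\ge0$. On the Gaussian channel with energy $nP$ per codeword, and on every memoryless multiple access channel with a fixed finite output alphabet, no sequence of codes with codeword length $o(n^2)$ has $P_e^{(n)}\to0$.
\end{theorem}

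\begin{proof}
After padding with idle symbols, such codes would make $(R,\alpha,\lambda,d)$ achievable for every $d>0$. By Theorem~\ref{thm:conv} and Remark~\ref{rem:general}, condition \eqref{eq:traffic} would hold, with $C=\log|\mathcal Y|$ in the finite case. Choose $\mu$ with $c(\mu)<\alpha\mu/4$, and then $d$ with $d\,\phi_\lambda(\mu)<\alpha/2$. The pattern $\sigma=\mu\one_{[0,d)}$ has $\cE(\sigma)<\alpha/2$, and $J_p(\sigma)\le2d\,c(\mu)<\frac\alpha2\|\sigma\|$ for every profile $p$. This contradicts \eqref{eq:traffic}.
\end{proof}

In particular, the endpoint $\nu=\alpha>0$ is not achievable with the one-block codewords of~\cite{std}.

\section{Discussion and Conclusion}
\label{sec:conclusion}
On group and Gaussian channels, a global error criterion is compatible with a positive throughput, and the codeword length that this requires is of order $\log^2K$. At that scale we found the capacity region. It balances the size of a burst against the number of other users with whom its members could be confused. On a group channel, once \eqref{eq:critical} holds, the saving in identification pays for every burst, and uncoordinated users approach the Shannon limit. This saving relies on each user transmitting exactly once and on a receiver that waits. Theorem~\ref{thm:delay} shows that it is lost entirely when the delay is at most a quarter of the window.

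Our achievability results use codewords that span many blocks, so they do not address one-block codewords in the range $\alpha/2\le\nu<\alpha$. For finite channels other than group channels we have proved only converse bounds. For the Gaussian channel we have not found the optimal profile at small $d$, or the analogue of Theorem~\ref{thm:delay}. All our decoders use exhaustive search.

\appendix

\subsection{Proof of Lemma~\ref{lem:pass}}
\label{app:pass}
{\bf Test (T1).} Let $|S|=k$. By \eqref{eq:cut}, $I_h(S)\ge\gamma_k+\epsilon nk$. Since $\gamma_k=O(nk)$, there is a constant $\delta_0\in(0,1)$ with $\gamma_k\le(1-\delta_0)I_h(S)$. We claim that
\begin{align}
\PP\big[\imath_h(S)\le(1-\delta_0)I_h(S)\big]\le e^{-\Omega(I_h(S))}\le e^{-\Omega(nk)} .
\label{eq:lowertail}
\end{align}
On a group channel, $\imath_h(S)$ is a sum of $|\cD_h(S)|$ independent bounded variables of mean $C$, and Hoeffding's inequality applies.

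On the Gaussian channel, let $\xi\sim\mathcal N(0,v)$ be the total input of $S$ in one use. That use contributes
\[
\tfrac12\log(1+v)+\frac{(Z+\xi)^2}{2(1+v)}-\frac{Z^2}2 .
\]
The random part is distributed as $\sqrt{v/(1+v)}$ times a product of two independent standard normals. For $|\vartheta|\le\frac12$ its moment generating function is $(1-\vartheta^2v/(1+v))^{-1/2}\le(1+v)^{\vartheta^2}$. The uses are independent, so Chernoff's bound with $\vartheta=-\delta_0/4$ bounds the probability in \eqref{eq:lowertail} by $e^{-\delta_0^2I_h(S)/8}$.

A clustered set of size $k$ is specified by at most $kn^{-1/6}$ frames and a subset of the users in them. So there are $e^{O(n^{5/6})k}$ such sets, and a union bound proves (T1).

{\bf The bounds \eqref{eq:coherence}.} We use the Hanson--Wright inequality~\cite{rv}: for a standard normal vector $\xi$, a square matrix $H$, and an absolute constant $a>0$,
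\[
\PP\big[|\xi^{\mathsf T}H\xi-\tr H|>u\big]\le2\exp\big(-a\min\{u^2/\|H\|_F^2,\ u/\|H\|_{\mathrm{op}}\}\big).
\]
Both $\|x\|^2$ and $\ip x{x'}$ are such forms. Their matrices have at most one nonzero entry, of the form $\sqrt{\pi_u\pi_{u'}}$, in each row and each column. Thus $\|H\|_{\mathrm{op}}\le B/n$ and $\|H\|_F^2\le BP$. The trace is $nP$ for $\|x\|^2$. It is zero for $\ip x{x'}$, also when $x'$ is a shift of $x$. Each bound in \eqref{eq:coherence} therefore fails with probability $e^{-\Omega(n^{4/3})}$, and there are $e^{O(n)}$ pairs of triples. In the same way, w.h.p.
\begin{align}
\sum_u\pi_uZ_{t+u}^2\le nP+n^{2/3}\quad\text{for all }t\in\cT .
\label{eq:noise}
\end{align}

{\bf Tests (T2) and (T3).} For the true configuration, $z^h=Z$. Condition on codebooks that satisfy \eqref{eq:coherence}. Each user violates (T2) with probability at most $e^{-n(\alpha+\delta)+o(n)}$, so (T2) holds w.h.p.

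For $(t,m)\ne(t_i,m_i)$ put $u:=-\ip{x_i^h}Z/n$ and $u':=\ip{x_{i,t,m}}Z/n$. If $u\le b_1$ and $u+u'>b_1+b_2$, then
\[
b_1u+b_2u'=b_2(u+u')-(b_2-b_1)u\ge b_1^2+b_2^2 .
\]
The left side is centered normal with variance $(b_1^2+b_2^2)(P+o(1))/n$. So this event has probability at most $e^{-n(R+2\alpha+2\delta)+o(n)}$. A union bound over the $K|\cT|M$ triples proves (T3).

{\bf Test (T4).} Condition instead on noise that satisfies \eqref{eq:noise}. The users have independent codebooks, so they are exposed independently. Each is exposed with probability at most $|\cT|Me^{-n(R+\alpha+\delta)+o(n)}\le e^{-n\delta/2}$. A given frame violates (T4) with probability at most $(Bne^{-n\delta/2})^{\log n}$, and there are $e^{O(n)}$ frames.

\subsection{Proof of Lemma~\ref{lem:pair}}
\label{app:pair}
Let $\Delta:=x^{h'}-x^h$.

(a) Common triples cancel in $\Delta$. Each symbol of a remaining codeword appears, with coefficient $\pm1$, in one coordinate of $\Delta$ or in two distinct coordinates. Pick a use $\tau_1\in V$ and a symbol that appears in it. Delete from $V$ the at most two uses in which this symbol appears, and repeat.

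We obtain at least $|V|/2$ uses $\tau_1,\tau_2,\dots$, each containing a symbol that appears in no later one. So $\Delta_{\tau_1},\Delta_{\tau_2},\dots$ are independent and uniform. Let $\zeta<1$ be the largest value of $\sum_y\sqrt{Q(y|x)Q(y|x')}$ over $x\ne x'$. Given the codebooks, the expectation in (a) is at most $\zeta^{\,j}$, where $j$ is the number of uses in $V$ with $\Delta_\tau\ne0$. Its mean is at most $((1+\zeta)/2)^{|V|/2}$.

(b) Each use is covered by at most $2Bn$ triples of an admissible configuration. On a group channel, $h\triangle h'$ therefore covers at least $NL/(2Bn)=\Omega(nL)$ uses, and (a) applies.

On the Gaussian channel write $\Delta=\xi'-\xi$, where $\xi$ and $\xi'$ are the total signals of the $L$ users under $h$ and $h'$. Each has a diagonal covariance matrix with entries at most $2B^2$. So the covariance matrix $\Sigma$ of $\Delta$ has eigenvalues at most $8B^2$. No symbol appears in the same coordinate of both $\xi$ and $\xi'$, so $\tr\Sigma=2nPL$. By the Bhattacharyya bound, the probability in (b) is at most
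\[
\E\,e^{-\|\Delta\|^2/8}=\det(I+\Sigma/4)^{-1/2}\le\exp\Big(-\frac{nPL}{4+8B^2}\Big).
\]

\subsection{Proof of Lemma~\ref{lem:queue}}
\label{app:queue}
Let $\lambda\le\Lambda(x,b)$ and $\vartheta:=xb/(dC)$, so that $\lambda(e^\vartheta-1)\le x/d$. Take $\sigma\ne0$ with $\cE(\sigma)\le x$, and put $a:=|\supp\sigma|$. By \eqref{eq:phi},
\[
x\ge\cE(\sigma)\ge\vartheta\|\sigma\|-ax/d .
\]
This rearranges to $b\|\sigma\|\le C(a+d)$, and $C(a+d)\le J(\sigma)$.

Now let $\lambda>\Lambda(x,b)$. Choose $x'\in(0,x)$ with $\lambda':=\Lambda(x',b)\le\lambda$. Put $\vartheta:=x'b/(dC)$, $\mu:=\lambda'e^\vartheta$ and $u:=\mu b/C$. Then $u=\vartheta/(1-e^{-\vartheta})>1$, and
\[
\phi_\lambda(\mu)\le\phi_{\lambda'}(\mu)=\mu\vartheta-x'/d=x'(u-1)/d .
\]
Take $\sigma=\mu\one_{[0,a)}$ with $a$ slightly larger than $d/(u-1)$. Then $\cE(\sigma)<x$, and $b\|\sigma\|=Cua>C(a+d)=J(\sigma)$.

\subsection{Proof of Theorem~\ref{thm:gauss}}
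\label{app:gauss}
The pattern $\sigma=\lambda\one_{[0,a)}$ has $\cE(\sigma)=0$ and $J_p(\sigma)\le(a+d)c(\lambda)$. Letting $a\to\infty$ shows that \eqref{eq:traffic} implies $R+\alpha\le b:=c(\lambda)/\lambda$.

For the other direction let $p$ be uniform. It suffices to show that, for large $d$,
\begin{align}
J_p(\sigma)-b\|\sigma\|+\cE(\sigma)\|\sigma\|\ge0\quad\text{for all patterns }\sigma .
\label{eq:goal}
\end{align}
Put $f:=\sigma*p$, $w:=\int(\sigma-\lambda)^+$ and $\psi(x):=c(x)-bx$. For $x\ge\lambda$ we have $\phi_\lambda(x)\ge(x-\lambda)^2/(2x)$. So the Cauchy--Schwarz inequality gives $\cE(\sigma)\|\sigma\|\ge w^2/2$.

Next, $J_p(\sigma)-b\|\sigma\|=\int\psi(f)$. We have $\psi(x)\ge-b(x-\lambda)^+$ for all $x\ge0$, and $\psi$ has a positive minimum $\psi_0$ on $[\lambda/4,3\lambda/4]$. If $f\le\lambda$ everywhere, \eqref{eq:goal} is immediate. In general $\int(f-\lambda)^+\le w$ by Jensen's inequality, so the left side of \eqref{eq:goal} is at least
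\[
\psi_0\,\big|\{t:\lambda/4\le f(t)\le3\lambda/4\}\big|-bw+w^2/2 .
\]
This is nonnegative if $w\ge2b$.

Suppose then that $w<2b$ and that $f$ exceeds $\lambda$ somewhere. The function $f$ is continuous with bounded support. So on some interval, of length $u$, it rises from $\lambda/4$ to $3\lambda/4$ and stays between these values. Since $f(t+u)-f(t)\le\frac1d\int_t^{t+u}\sigma\le(\lambda u+w)/d$, we get $u\ge d/2-2b/\lambda$. Also $-bw+w^2/2\ge-b^2/2$. Hence \eqref{eq:goal} holds for $d\ge d_0:=4b/\lambda+b^2/\psi_0$.

\subsection{Achievability in Theorem~\ref{thm:delay}}
\label{app:delay}
Let $\lambda<\Lambda(\alpha,R+\alpha)$. Choose $\epsilon>0$ such that $\lambda<\Lambda(x,b)$, where $x:=\alpha+\epsilon$ and $b:=R+\alpha+3\epsilon$. Use uniform random codebooks, and put $\delta:=\epsilon\beta/(8b)$, with $\beta$ from Lemma~\ref{lem:pair}.

{\bf The traffic.} Let $\vartheta:=xb/(dC)$, so that $\lambda(e^\vartheta-1)<x/d$. By Chernoff's bound, more than $C(u+N)/(nb)$ users start in a given interval $[t,t+u]$ with probability at most
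\[
\exp\Big(\frac KA\Big(\frac un+1\Big)(e^\vartheta-1)-\frac{x(u+N)}{nd}\Big)\le e^{-nx-\Omega(u/n)+O(1)} .
\]
The sum over all $t\in\cT$ and integers $u\ge0$ tends to zero. Splitting $\cD_h(S)$ into maximal runs of consecutive uses, we conclude that w.h.p.
\begin{align}
C\,|\cD_h(S)|\ge nb\,|S|\quad\text{for all }S .
\label{eq:hall}
\end{align}
Fix such an $h$. Each of its frames contains $O(n)$ start times.

{\bf The decoder.} The frames are decoded in order. For frame $f$, assume that all earlier triples have been found correctly. Let $\mathcal W$ be the set of uses $fN+1,\dots,(f+n+1)N$ that lie in $[nA+N]$. From now on, $h$ denotes the true triples up to frame $f+n$; later ones cover no use in $\mathcal W$.

A {\it candidate} $h'$ consists of the earlier triples and of further triples in the frames $f,\dots,f+n$, such that its users are distinct and it satisfies \eqref{eq:hall}. It {\it fits} if, for every interval $V\subseteq\mathcal W$,
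\begin{align}
\Big|\sum_{\tau\in V}\log\frac{Q(y_\tau|x^{h'}_\tau)}{\bar Q(y_\tau)}-C|V|\Big|\le\delta(|V|+N).
\label{eq:fit}
\end{align}
The decoder declares the triples in frame $f$ of any candidate that fits. Its delay is at most $(n+1)N$. By Hoeffding's inequality, $h$ fits except with probability $e^{-\Omega(n^2)}$.

{\bf Wrong candidates.} Suppose that $h$ and $h'$ both fit and that they differ in frame $f$. Among the maximal runs of uses in $\mathcal W$ covered by $h\triangle h'$, let $V$ be one that contains the uses of a differing triple of frame $f$. Then $v:=|V|\ge N$.

Call a triple of $h'$ that meets $V$ {\it fresh} if no true triple meeting $V$ uses its codeword. Let $k$ be the number of fresh triples; by \eqref{eq:hall}, $k=O(v/n)$. To describe the triples of $h'$ that meet $V$, we say whether each of the $O(v/n)$ true triples meeting $V$ is kept, removed, or moved within $V$ and to where, and we list the fresh triples. For given $V$ and $k$, there are at most $(KM)^ke^{o(v)}$ descriptions.

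Suppose first that $k\log(KM)\le\beta v/2$. By \eqref{eq:fit} for $h$ and $h'$, the log-likelihood ratio of $h'$ to $h$ on $V$ is at least $-4\delta v$. By Lemma~\ref{lem:pair}(a), this has probability at most $e^{(2\delta-\beta)v}$ for each description. Since $\delta\le\beta/8$, the union bound is $e^{-\Omega(v)}$.

Suppose next that $k\log(KM)>\beta v/2$, so that $nk\ge\beta v/(2b)$. Let $\cD\subseteq V$ be the set of uses in $\mathcal W$ covered by fresh triples. These triples cover at most $N$ uses outside $\mathcal W$, and if they cover any then $v\ge nN$. So \eqref{eq:hall} gives $C|\cD|\ge nbk-Cv/n$. The set $\cD$ is a union of at most $2v/N$ runs. Summing \eqref{eq:fit} over them gives
\[
\sum_{\tau\in\cD}\log\frac{Q(y_\tau|x^{h'}_\tau)}{\bar Q(y_\tau)}\ge nbk-3\delta v-o(v).
\]
The fresh codewords are independent of the other codewords and the outputs on $V$, taken jointly. By \eqref{eq:meanone}, this event has probability at most $e^{-nbk+3\delta v+o(v)}$ for each description. Since $nbk-k\log(KM)\ge2\epsilon nk\ge8\delta v$, the union bound is again $e^{-\Omega(v)}$.

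There are $e^{O(n)}$ choices of $f$, $V$ and $k$, while $v\ge N=\Omega(n^2)$. So the global probability of error, averaged over the codebooks, tends to zero.

\end{document}
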